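\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{When Partial Observation Costs Nothing: Model-free Control of Bounded Nonlinear Systems in Innovation Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when noisy output feedback can match the average cost of optimal state feedback. We treat smooth nonlinear systems in innovation form, with a bounded state and a bounded, observed cost. Let $J_c$ be the infimal cost of the state-feedback policies along which the linearised inverse system contracts. We give one model-free controller whose long-run cost is at most $J_c$ on every such system. Conversely, under mixing and detectability assumptions, no output-feedback controller can estimate the state with vanishing error at a cost below $J_c$. If, in addition, the Bellman equation has a continuous solution and optimal inputs reveal the state, then partial observation costs nothing if and only if $J_c$ equals the state-feedback optimum. For a regular, irreducible optimal loop, this means that the inverse system has no positive Lyapunov exponent. If instead its Jacobian is constant along the loop and can be rotated by the input, the exact condition is that its determinant has modulus at most one.
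\end{abstract}

\section{Introduction}
Most of reinforcement learning (RL) assumes that the state is measured, whereas most plants offer only noisy outputs. For ARMAX systems, Fu \cite{Fu} observed that this difference can disappear. If the noise polynomial is stable, the state of the observable-canonical realisation is estimated with zero steady-state error, and the LQG value function contains no estimation term. He asked how this observation extends to nonlinear systems, with RL under partial observation as the goal.

The question behind this paper is therefore {\em when a learner that has neither the state nor the model can do as well as a controller that has both}. For linear systems with a known model, the role of the minimum-phase property is classical \cite{KS,DS}. For nonlinear systems, high-gain observers recover state-feedback performance from noise-free measurements \cite{AK}. In time series analysis, the recovery of the state is studied through contraction conditions \cite{BGKW} and through the Lyapunov exponent of the inverse system \cite{CT,Sorokin}, but without a controller. Results on partially observed decision processes, such as \cite{EKM,Kara}, compete with the best output feedback and do not say when it matches state feedback.

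Control changes the problem in an essential way. The inverse dynamics of a nonlinear system depend on the input. A wrong estimate can thus destabilise the estimator, and a well-chosen input can stabilise it. A converse has to cover all such strategies, including nonstationary ones.

Our contributions, for the smooth and bounded systems of Section II, are as follows:
\begin{itemize}
\item Output feedback approaches the value $J_c$ of a fully observed problem with a contraction constraint (Theorem~\ref{thm:direct});
\item For mixing, detectable systems, exact state estimation is impossible at any lower cost (Theorem~\ref{thm:converse});
\item If also the Bellman equation has a continuous solution and optimal inputs reveal the state, this yields a necessary and sufficient condition for partial observation to cost nothing (Theorem~\ref{thm:sep});
\item For two classes of regular optimal loops the condition is explicit, and in one of them it is strictly weaker than minimum phase (Theorem~\ref{thm:explicit});
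\item A single model-free controller has long-run cost at most $J_c$ on every system in the class (Theorem~\ref{thm:free}).
\end{itemize}

\section{Problem Statements}

\subsection{System Model}
The state lies in $X=[-1,1]^d$. The input lies in a compact set $U$ and the output in a closed set $Y$, both Euclidean. The system is
\begin{align}
y_k&\sim p(\cdot\,|\,x_k,u_k), \nonumber\\
x_{k+1}&=F(x_k,u_k,y_k), \label{eq:sys}
\end{align}
where $p$ is the conditional density of $y_k$ given the whole past, with respect to a $\sigma$-finite measure $\nu$. The cost $r_k=r(u_k,y_k)\in[0,1]$ is observed, and $S_n=r_0+\ldots+r_{n-1}$. A cost depending on the state is covered by including a bounded, unbiased reading of it in $y_k$. The following is assumed throughout.

{\bf A1 (Smoothness).} The map $F:\mathbb{R}^d\times U\times Y\to X$ is $C^\infty$ in $x$. It and each of its $x$-derivatives are bounded and jointly continuous. The cost $r$ is continuous. The density $p$ is Borel and is continuous in $(x,u)$. For some $L\ge1$, the $x$-derivative satisfies $\|DF\|\le L$, and
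\begin{align}
\mathrm{KL}\big(p(\cdot|x,u)\,\|\,p(\cdot|x',u)\big)\le L|x-x'|^2 .\label{eq:kl}
\end{align}

By Scheff\'e's lemma, $(x,u)\mapsto p(\cdot|x,u)$ is continuous in $L^1(\nu)$. An example is the saturated ARMAX realisation
\begin{align*}
x_{k+1}=\tanh(Ax_k+B_1u_k+B_2w_k),\quad y_k=Cx_k+w_k,
\end{align*}
with nondegenerate Gaussian white noise $w_k$. Here $F=\tanh((A-B_2C)x+B_1u+B_2y)$.

We call (\ref{eq:sys}) an {\em innovation form}, and its second line the {\em inverse system}. Some structure of this kind is needed for exact estimation, because the mean squared error of any estimate of $x_{k+1}$ is at least its mean conditional variance given $(x_k,u_k,y_k)$.

\subsection{Controllers and Contracting Policies}
A {\em controller} chooses $u_k$ as a Borel function of $y_0,\ldots,y_{k-1}$ and an independent seed $\omega$, uniform on $[0,1]$. An {\em estimator} produces $\hat x_k\in X$ from the same data. A {\em policy} of length $N$ chooses $u_0,\ldots,u_{N-1}$ in the same way but may also use $x_0$. By (\ref{eq:sys}) it then knows every state, so policies represent general state feedback.

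Write $\E_x$ for the expectation when $x_0=x$, and let
\begin{align*}
\Phi_n=DF(x_{n-1},u_{n-1},y_{n-1})\cdots DF(x_0,u_0,y_0).
\end{align*}
For a policy $\pi$ of length $N$, define
\begin{align*}
J(\pi)&=\sup_{x\in X}\frac1N\E_x[S_N],\\
\Gamma(\pi)&=\lim_{\eta\downarrow0}\ \sup_{x\in X}\E_x[\log(\eta+\|\Phi_N\|)].
\end{align*}
The term $\eta$ serves to allow singular Jacobians. We call $\pi$ {\em contracting} if $\Gamma(\pi)<0$, and put
\begin{align}
J_c=\inf\{J(\pi):\ \Gamma(\pi)<0\}.\label{eq:Jc}
\end{align}
The infimum is over all lengths, with $\inf\emptyset=\infty$. Note that {\bf (\ref{eq:Jc}) is a fully observed problem}. In the linear case of \cite{Fu}, $\Phi_N=(A-B_2C)^N$ for every policy, so a contracting policy exists exactly when the noise polynomial is stable.

{\bf A2 (Detectability).} There exists a contracting policy, however costly.

Policies can be run in succession, each starting from the current state with a fresh seed. Both $NJ$ and $\Gamma$ are subadditive under this operation, the latter because $\eta^2+\|MM'\|\le(\eta+\|M\|)(\eta+\|M'\|)$.

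\begin{lem}\label{lem:share}
Under A2 there is a constant $K$ such that every policy $\pi$, of any length $N$, satisfies
\begin{align}
J_c\le J(\pi)+K\,\frac{1+\max\{\Gamma(\pi),0\}}{N}.\label{eq:share}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $\pi^\circ$ have length $N^\circ$ and $\Gamma(\pi^\circ)\le-\chi<0$. Follow $\pi$ by $j=\lfloor\max\{\Gamma(\pi),0\}/\chi\rfloor+1$ copies of $\pi^\circ$. The result is contracting, and its cost is at most $J(\pi)+jN^\circ/N$.
\end{IEEEproof}

\subsection{The Separation Problem}
A controller that knows $x_0$ knows every state. To make the initial state uncertain, we suppose that the plant has been held at a rest input before time $0$.

{\bf A3 (Mixing).} Under some constant input $u^\circ$, the law of $x_m$ converges in total variation, uniformly in $x_0$, to a law $\mu$ that has a Lebesgue density.

The best cost of output feedback with a known model is
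\begin{align*}
J_o=\liminf_{n\to\infty}\ \inf_{\text{controllers}}\ \frac1n\E_\mu[S_n].
\end{align*}
The best cost $J_s$ of state feedback is given by the Bellman equation.

{\bf A4 (Bellman equation).} There are a constant $J_s$ and a continuous function $h$ on $X$ such that
\begin{align*}
\Delta(x,u)=&\int\big[r(u,y)+h(F(x,u,y))\big]p(y|x,u)\,d\nu\\
&-h(x)-J_s
\end{align*}
satisfies $\min_u\Delta(x,u)=0$ for every $x$.

The function $\Delta$ is continuous, and we call $u$ {\em optimal at} $x$ if $\Delta(x,u)=0$. For every policy,
\begin{align}
\Big|\E[S_n]-nJ_s-\sum_{k<n}\E[\Delta(x_k,u_k)]\Big|\le2\|h\|_\infty.\label{eq:bell}
\end{align}
Hence $J_s\le J_o$. We say that {\em partial observation is free} if $J_o=J_s$.

Both A3 and A4 hold if the one-step transition laws have densities with a common nonzero lower bound, by the usual span contraction argument \cite{HL}. This covers the saturated ARMAX system when $B_2$ has full row rank.

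If the optimal input ignores the state, partial observation is trivially free. Our last general assumption excludes such cases.

{\bf A5 (Optimal inputs reveal the state).} There is $\ell\ge1$ with the following property. If two trajectories of the inverse system in $X$ are driven by the same $(u_k,y_k)_{0\le k<\ell}$, and each $u_k$ is optimal for both, then they coincide at time $\ell$.

For a linear feedback $u=Kx$, the analogous property follows from observability of the pair $(A-B_2C,K)$.

\section{Model-based Control}
This section turns a contracting policy into a controller. We need two elementary facts.

\begin{lem}\label{lem:tv}
Run the same controller from $x$ and from $z$. In the first run, allow an unobserved, nonanticipating disturbance of size at most $\sigma$ to be added to each new state, keeping it in $X$. Then the two laws of $(\omega,y_0,\ldots,y_{n-1})$ differ in total variation by at most $C_n(|x-z|+\sigma)$, where $C_n$ does not depend on the controller.
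\end{lem}
\begin{IEEEproof}
For a given seed and output sequence, the inputs agree and the states at time $k$ differ by at most $L^k(|x-z|+k\sigma)$. Apply (\ref{eq:kl}), the chain rule and convexity of $\mathrm{KL}$, and Pinsker's inequality.
\end{IEEEproof}

\begin{lem}\label{lem:drift}
Let $R_i\in[0,N]$ be adapted, with conditional means at most $Nb'$, and let $b>b'$. There is $B>0$, depending only on $N$ and $b-b'$, such that with probability at least $3/4$ we have $\sum_{j<i}R_j\le iNb+B$ for all $i$.
\end{lem}
\begin{IEEEproof}
By Hoeffding's lemma, $\exp(s\sum_{j<i}(R_j-Nb))$ is a supermartingale for $s=8(b-b')/N$. It ever exceeds $e^{sB}$ with probability at most $e^{-sB}$.
\end{IEEEproof}

The controller below guesses the state, acts as though the guess were right, and guesses again when the observed cost is too high.

\begin{algorithm}[ht]
\caption{(Certainty Equivalence with Restarts)}\label{alg:1}
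\begin{itemize}
\item \textbf{Data:} A policy $\pi$ of length $N$ and numbers $b,B$.
\item \textbf{Start of a trial:} Draw $\hat x$ uniformly from $X$.
\item \textbf{Main loop:}
\begin{itemize}
\item Apply $\pi$ for $N$ steps, with $\hat x$ in place of the state and with $\hat x_{k+1}=F(\hat x_k,u_k,y_k)$;
\item If the trial has lasted $t$ steps and its total cost exceeds $bt+B$, start a new trial.
\end{itemize}
\end{itemize}
\end{algorithm}

\begin{thm}\label{thm:direct}
Assume A1. Let $\pi$ be contracting and $b>J(\pi)$. There are $B$ and $C$ such that Algorithm~\ref{alg:1} satisfies
\begin{align}
\E_x[S_T]\le bT+C\quad\text{for all }x\in X,\ T\ge1.\label{eq:direct}
\end{align}
\end{thm}

Neither observability nor continuity of $\pi$ is required. The reason is that the proof treats the estimate as the nominal trajectory and the true state as its perturbation.

\begin{IEEEproof}
Choose $\eta\in(0,1]$ and $\chi>0$ with $\E_z[\log(\eta+\|\Phi_N\|)]\le-\chi$ for all $z$. The logarithm is uniformly bounded, and $e^t\le1+t+t^2$ for $|t|\le1$. So there is $a\in(0,1]$ with
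\begin{align}
\E_z[(\eta+\|\Phi_N\|)^a]\le1-a\chi/2\quad\text{for all }z.\label{eq:mom}
\end{align}

Write $e_k=|x_k-\hat x_k|$, and consider one block of $N$ steps with $\hat x_0=z$. Let $\hat\Phi_N$ be the Jacobian product along $\hat x_k$. Taylor's theorem gives
\begin{align*}
e_N\le(\|\hat\Phi_N\|+C'e_0)e_0
\end{align*}
for a constant $C'$. For fixed $z$, both $\hat\Phi_N$ and $S_N$ are bounded functions of the seed and the outputs. By Lemma~\ref{lem:tv}, their law is within $C_Ne_0$ of the law they would have if $x_0$ were $z$. Fix $b'\in(J(\pi),b)$. Using (\ref{eq:mom}), we obtain $\rho\in(0,1]$ and $\beta<1$ such that, whenever $e_0\le\rho$,
\begin{align}
\E[e_N^a]\le\beta e_0^a,\qquad \E[S_N]\le Nb'.\label{eq:block}
\end{align}

Now consider a trial, continued indefinitely and with time counted from its start. Let $\tau$ be the first $i$ with $e_{iN}>\rho$. By (\ref{eq:block}), $e_{iN}^a$ stopped at $i=\tau$ is a nonnegative supermartingale. If $e_0\le4^{-1/a}\rho$, it follows that $\PP(\tau<\infty)\le1/4$. Take $B$ from Lemma~\ref{lem:drift}, applied to the block costs multiplied by $1_{\{i<\tau\}}$. Such a trial then never ends with probability at least $1/2$.

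Whatever the state, the uniform guess satisfies $e_0\le4^{-1/a}\rho$ with probability at least some $2q>0$. The expected number of trials is therefore at most $1/q$. A trial that has lasted $t$ steps has cost at most $bt+B+N$. This proves (\ref{eq:direct}) with $C=(B+N)/q$.
\end{IEEEproof}

When the optimal feedback itself contracts, the controller needs only one copy of the state and two counters, and it is exactly optimal.

\begin{prop}\label{prop:fixed}
Assume A1 and A4. Let $\kappa$ be Borel with $\Delta(x,\kappa(x))=0$ for all $x$. Suppose that $N$ steps of $u_k=\kappa(x_k)$ form a contracting policy. Replace the threshold in Algorithm~\ref{alg:1} by $J_st+B\sqrt{t\log(t+1)}$. For $B$ large enough, there is $C$ such that, for all $x$ and $T$,
\begin{align*}
\E_x[S_T]\le J_sT+C\sqrt{T\log(T+1)}.
\end{align*}
\end{prop}
\begin{IEEEproof}
Within a trial, $r_k-J_s+h(\hat x_{k+1})-h(\hat x_k)$ is bounded. Its conditional mean is $O(e_k)$, by Lemma~\ref{lem:tv} and $\Delta(\hat x_k,u_k)=0$. By (\ref{eq:block}), $\sum_{k<N\tau}e_k$ has bounded expectation. Apply Markov's inequality to this sum, and Azuma's inequality with a union bound over $t$ to the martingale part. For large $B$, the threshold is not crossed up to time $N\tau$ with probability at least $3/4$. The rest of the previous proof applies.
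\end{IEEEproof}

\section{The Cost of Exact State Estimation}
We now show that $J_c$ cannot be beaten by a controller that knows the state accurately. Entropy is known to govern the estimation of uncontrolled systems over channels \cite{KY}. Here the closed loop need not be stationary, so we use a finite-horizon volume bound.

For given $(u_k,y_k)$, let $G_k$ be the map $x_0\mapsto x_k$ of the inverse system, so that $\Phi_n=DG_n(x_0)$.

\begin{lem}\label{lem:yomdin}
For every $\varepsilon>0$ there are $\rho>0$ and $C$ with the following property. For any $n$, any $(u_k,y_k)_{k<n}$ and any closed balls $B_0,\ldots,B_{n-1}$ of radius $\rho$, the set $Z=\{x\in X: G_k(x)\in B_k\text{ for all }k<n\}$ satisfies
\begin{align*}
\int_Z\|DG_n(x)\|\,dx\le Ce^{\varepsilon n}.
\end{align*}
\end{lem}

This is Yomdin's bound on local volume growth \cite{Yomdin}, for curves and time-varying maps. A proof is given in Appendix A. Burguet \cite{Burguet} used Yomdin's theory in a related way, to bound exponents by entropy at Lebesgue-typical points of a $C^\infty$ map.

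For $x_0\sim\mu$, define the mean squared error
\begin{align*}
\mathcal{E}_n=\frac1n\sum_{k<n}\E_\mu|x_k-\hat x_k|^2 .
\end{align*}

\begin{prop}\label{prop:info}
Assume A1 and A3. For every $\varepsilon>0$ there are $\delta>0$ and $C$ such that, for every $n$, every controller and every estimator,
\begin{align*}
\mathcal{E}_n\le\delta\quad\Longrightarrow\quad \E_\mu[\log(1+\|\Phi_n\|)]\le\varepsilon n+C .
\end{align*}
\end{prop}
\begin{IEEEproof}
Take $\rho$ and $C$ from Lemma~\ref{lem:yomdin}, and cover $X$ by $H$ balls of radius $\rho$. Let $\xi_k=0$ if $|x_k-\hat x_k|\le\rho$. Otherwise let $\xi_k\in\{1,\ldots,H\}$ be the index of the first ball containing $x_k$. For $\alpha\in(0,1)$, put $w(0)=1-\alpha$ and $w(j)=\alpha/H$ for $j\ge1$. Let $f$ be the density of $\mu$, take $M>0$, and define
\begin{align*}
W=\big(1+\|\Phi_n\|1_{\{f(x_0)\le M\}}\big)\prod_{k<n}w(\xi_k)\frac{p(y_k|\hat x_k,u_k)}{p(y_k|x_k,u_k)}.
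\end{align*}

In $\E_\mu[W]$, the denominators cancel the true output density. Fix the seed and the outputs. They determine all $u_k$, $\hat x_k$ and $G_k$. The initial states that produce a given word $(\xi_k)$ then lie in a set $Z$ of the form in Lemma~\ref{lem:yomdin}. The $\mu$-integral of the first factor of $W$ over these states is therefore at most $1+MCe^{\varepsilon n}$. The weights $\prod_kw(\xi_k)$ sum to one over all words, and $\prod_kp(y_k|\hat x_k,u_k)$ integrates to one over the outputs. Hence
\begin{align}
\E_\mu[W]\le1+MCe^{\varepsilon n}.\label{eq:W}
\end{align}

Suppose $\mathcal{E}_n\le\delta$. By (\ref{eq:kl}) and Markov's inequality,
\begin{align*}
\sum_{k<n}\E_\mu\Big[\log\frac{p(y_k|x_k,u_k)}{p(y_k|\hat x_k,u_k)}\Big]&\le nL\delta,\\
\sum_{k<n}\E_\mu\Big[\log\frac1{w(\xi_k)}\Big]&\le n\log\frac1{1-\alpha}+\frac{n\delta}{\rho^2}\log\frac H\alpha .
\end{align*}
Also $\log(1+\|\Phi_n\|)\le n\log(1+L)$ always. Jensen's inequality applied to (\ref{eq:W}) now gives
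\begin{align*}
\E_\mu[\log(1+\|\Phi_n\|)]\le{}&\log(1+MC)+\varepsilon n\\
&+n\,\mu(f>M)\log(1+L)\\
&+n\log\frac1{1-\alpha}\\
&+n\delta\Big(L+\rho^{-2}\log\frac H\alpha\Big).
\end{align*}
Choose $M$, then $\alpha$, then $\delta$, so that each of the last three terms is at most $\varepsilon n$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:converse}
Assume A1--A3. For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, all controllers and all estimators,
\begin{align*}
\mathcal{E}_n\le\delta\quad\Longrightarrow\quad\frac1n\E_\mu[S_n]\ge J_c-\varepsilon .
\end{align*}
\end{thm}
\begin{IEEEproof}
Fix $\varepsilon'>0$, and take the corresponding $\delta$ and $C$ from Proposition~\ref{prop:info}. Choose $m$ so that $m$ steps of $u^\circ$ bring the law of the state within $\varepsilon'$ of $\mu$, from every starting point. Given a controller with $\mathcal{E}_n\le\delta$, let $\pi$ apply $u^\circ$ for $m$ steps and then start the controller and run it for $n$ steps. Then
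\begin{align*}
J(\pi)&\le\frac1n\E_\mu[S_n]+\varepsilon'+\frac mn,\\
\Gamma(\pi)&\le m\log L+\varepsilon'n+C+\varepsilon'n\log(1+L).
\end{align*}
Lemma~\ref{lem:share} gives $J_c\le\E_\mu[S_n]/n+K'\varepsilon'+C'/n$. Here $K'$ depends only on the system, and $C'$ only on the system and $\varepsilon'$. Take $\varepsilon'$ small and then $n_0$ large.
\end{IEEEproof}

The bound is attained whenever the error can be monitored. Suppose that a bounded continuous $g(u,v,y)$ has conditional mean zero when $v=x$, and at least $\alpha|x-v|^2$ in general, with $\alpha>0$. For example, if the output contains a copy $y'$ of $x$ in isotropic Gaussian noise, take $g=\mathrm{const}-\exp(-|y'-v|^2)$. Regard $(u,v)\in U\times X$ as the input, and apply Theorem~\ref{thm:direct} to the cost $r+Kg$, rescaled to $[0,1]$, and to policies with $v_k=x_k$. For any $b>J_c$ and $K>0$, this gives a long-run cost of at most $b$ with an error of at most $b/(K\alpha)$. For these systems, $J_c$ is exactly the infimal cost of arbitrarily accurate estimation.

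\section{Separation of Estimation and Control}

\subsection{A Necessary and Sufficient Condition}

\begin{thm}\label{thm:sep}
Assume A1--A5. Then $J_s\le J_o\le J_c$, and partial observation is free if and only if $J_c=J_s$.
\end{thm}
\begin{IEEEproof}
The inequalities follow from (\ref{eq:bell}) and Theorem~\ref{thm:direct}, and they give sufficiency.

Conversely, suppose $J_o=J_s$. By (\ref{eq:bell}), there is a sequence of horizons $n\to\infty$ and controllers for which
\begin{align*}
\bar\Delta_n=\frac1n\sum_{k<n}\E_\mu[\Delta(x_k,u_k)]\to0 .
\end{align*}
For $k\ge\ell$, consider the trajectories in $X$ driven by the last $\ell$ inputs and outputs. Select measurably one that minimises the sum of $\Delta$, and let $\hat x_k$ be its endpoint. Its sum of $\Delta$ is at most that of the true trajectory.

Fix $\gamma>0$. The densities $p(\cdot|x,u)$ form a compact subset of $L^1(\nu)$, so some compact $Y'\subset Y$ has probability at least $1-\gamma$ under all of them. By A5 and compactness, there is $\eta>0$ such that the two endpoints are within $\gamma$ whenever the $\ell$ outputs lie in $Y'$ and both sums are at most $\eta$. Markov's inequality gives
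\begin{align*}
\mathcal{E}_n\le\gamma^2+4d\ell\big(1/n+\gamma+\bar\Delta_n/\eta\big).
\end{align*}
Hence $\mathcal{E}_n\to0$ along the sequence, and Theorem~\ref{thm:converse} yields $J_s\ge J_c$.
\end{IEEEproof}

\subsection{Conditions on Lyapunov Exponents}
We call the optimal loop {\em regular} if:
\begin{enumerate}
\item each $x$ has a unique optimal input $\kappa(x)$, and the loop $u_k=\kappa(x_k)$ has a unique invariant law $\mu_\kappa$;
\item $DF$ is invertible on $X\times U\times Y$, and $\sup_{x,u}\int(\log\|DF^{-1}\|)^2p\,d\nu<\infty$.
\end{enumerate}
Let $\lambda_1\ge\ldots\ge\lambda_d$ be the Lyapunov exponents of $\Phi_n$ in the stationary optimal loop. They play the role of the log-moduli of the noise zeros.

The loop is {\em irreducible} if there is no measurable field of subspaces $V(x)$, nonzero and proper for $\mu_\kappa$-almost all $x$, with $\Phi_1V(x_0)\subset V(x_1)$ almost surely. Every loop with $d=1$ is irreducible.

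The loop is {\em steerable with Jacobian $A$} if $DF(x,\kappa(x),y)\equiv A$ and, for each rotation $R$, some Borel feedback $\kappa_R$ has $DF(x,\kappa_R(x),y)\equiv RA$.

\begin{thm}\label{thm:explicit}
Assume A1--A5 and that the optimal loop is regular.
\begin{enumerate}
\item If $\lambda_1\le0$, partial observation is free.
\item If $\lambda_1+\ldots+\lambda_d>0$, it is not free.
\item If the loop is irreducible, it is free if and only if $\lambda_1\le0$.
\item If the loop is steerable with Jacobian $A$, it is free if and only if $|\det A|\le1$.
\end{enumerate}
\end{thm}

The proof is in Appendix B. Part 3 uses the invariant subspace argument of Furstenberg and Kifer \cite{FK}. Part 4 exchanges expanding and contracting directions, a device known from the work of Ma\~n\'e and Bochi \cite{Bochi} and related to vibrational control \cite{Meerkov}.

\subsection{Pitfall of the Minimum-Phase Test}
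One might expect the answer to depend only on the optimal loop. The next example shows that it does not.

\begin{ex}
Let $d=2$ and $u=(v,M)\in X\times\mathcal{M}$, where $\mathcal{M}$ is a compact set of invertible matrices containing $A$ and $I/2$. The output consists of $y'_k$, uniform on $[-\frac12,\frac12]^2$, and a conditionally independent cost bit $r_k$. Let
\begin{align*}
x_{k+1}&=\tfrac14\tanh\big(4M_k(x_k-v_k)\big)+y'_k,\\
\PP(r_k=1)&=\tfrac14+\gamma\big(|x_k-v_k|^2+\|M_k-A\|^2\big),
\end{align*}
with $\gamma>0$ so small that this probability is at most $\frac34$.

All transition densities equal one on $[-\frac14,\frac14]^2$. Assumptions A1--A5 hold with $h=0$, $J_s=\frac14$ and $\ell=1$. The optimal feedback is $\kappa(x)=(x,A)$, and its loop is regular with Jacobian $A$.

Take $A=\mathrm{diag}(2,\frac14)$, so that $\lambda_1=\log2$. If $\mathcal{M}=\{A,I/2\}$, all Jacobians are diagonal. By compactness, $\log|(DF)_{11}|\ge\frac12\log2-K\Delta$ for some $K$. Summing this along repetitions of a contracting policy and using (\ref{eq:bell}) gives $J_c>J_s$. So partial observation is not free.

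Now add the single matrix $RA$ to $\mathcal{M}$, where $R$ is a quarter turn. The optimal feedback and its loop are unchanged. However, using $RA$ at every $n$-th step gives $\Phi_{2n}=(RA^n)^2=-2^{-n}I$, at an extra average cost of $O(1/n)$. Hence $J_c=J_s$. {\bf An input that the optimal state feedback never uses has removed the whole cost of partial observation.}

For $A=\mathrm{diag}(4,\frac12)$, part 2 of Theorem~\ref{thm:explicit} shows that no choice of $\mathcal{M}$ can do this.
\end{ex}

\section{Model-free Control}
The learner in this section knows only the sets $U$ and $Y$. It does not know $F$, $p$, $r$, $d$ or $J_c$. It searches a countable family of controllers, as in universal stabilisation \cite{Martensson,FB} and in RL without resets \cite{EKM}.

A {\em table} of length $n$ is an $n$-step controller of the following kind. Its inputs lie in a fixed countable dense subset of $U$. They depend only on which cells contain the seed and the past outputs, in finite partitions made of dyadic cubes and the complement of their union. There are countably many tables, and we fix an enumeration.

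\begin{lem}\label{lem:table}
For every $b>J_c$ there is a table, of some length $n$, with $\sup_x\E_x[S_n]<nb$.
\end{lem}
\begin{IEEEproof}
Theorem~\ref{thm:direct} gives a controller with this property for large $n$. Its Borel input maps are limits, almost everywhere for $d\omega\times\nu^n$, of those of a sequence of tables. For fixed $x_0$, the states, costs and output densities converge almost everywhere by A1. So $\E_x[S_n]$ converges, by Scheff\'e's lemma. Lemma~\ref{lem:tv} makes these functions of $x$ uniformly Lipschitz, and so the convergence is uniform on $X$.
\end{IEEEproof}

\begin{algorithm}[ht]
\caption{(Model-free Control)}\label{alg:2}
\begin{itemize}
\item \textbf{Initialisation:} Apply any input $u_0$, and set $t=1$.
\item \textbf{Main loop (one trial):}
\begin{itemize}
\item Draw table number $i\ge1$ with probability $2^{-i}$;
\item Apply it repeatedly, with fresh seeds, until the first $k>t$ at which $k=2t$ or $S_k/k>S_t/t+t^{-1/2}$;
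\item Set $t=k$.
\end{itemize}
\end{itemize}
\end{algorithm}

\begin{thm}\label{thm:free}
On every system satisfying A1, and from every initial state, Algorithm~\ref{alg:2} has the following properties.
\begin{enumerate}
\item $\limsup_T S_T/T\le J_c$ with probability 1.
\item If A2--A5 hold and partial observation is free, then $S_T/T\to J_s$ with probability 1.
\item For every $b>J_c$ there is $\sigma>0$ such that $\limsup_TS_T/T\le b$ with probability 1, even under the hidden disturbances of Lemma~\ref{lem:tv}.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Fix $b>J_c$ and take the table from Lemma~\ref{lem:table}. By Lemma~\ref{lem:tv}, there are $b'<b$ and $\sigma>0$ such that its expected cost is at most $nb'$ from every state, with or without disturbances of size $\sigma$.

Call a trial that starts at time $t$ {\em good} if it draws this table and satisfies
\begin{align}
S_k-S_t\le b(k-t)+B\label{eq:good}
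\end{align}
until it ends. By Lemma~\ref{lem:drift}, we can choose $B$ so that every trial is good with conditional probability at least some $q>0$.

Let trial $j$ start at $t_j\ge j$, and put $a_j=\max\{S_{t_j}/t_j-b,0\}$. The stopping rule ensures that, throughout any trial and at its end,
\begin{align}
S_k/k-b\le a_j+2j^{-1/2}.\label{eq:any}
\end{align}
In a good trial with $t=t_j\ge B^2$, (\ref{eq:good}) gives
\begin{align*}
S_k/k-b\le(S_t/t-b)\,t/k+t^{-1/2}.
\end{align*}
If $S_t/t\ge b$, this shows that the trial lasts until $2t$. Whether or not $S_t/t\ge b$, we conclude that $a_{j+1}\le a_j/2+j^{-1/2}$.

Let $m_j=\lceil j^{1/4}\rceil$. By the Borel--Cantelli lemma, with probability 1 and for all large $j$, one of the $m_j$ trials preceding trial $j$ is good. Thus
\begin{align*}
a_j\le\tfrac12a_{j-m_j}+2m_j(j-m_j)^{-1/2}.
\end{align*}
Since $a_j\le1$, this forces $a_j\to0$. With (\ref{eq:any}), this proves part 3. Part 1 follows by letting $b\downarrow J_c$.

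For part 2, Theorem~\ref{thm:sep} gives $J_c=J_s$. The bounded variables $r_k-J_s+h(x_{k+1})-h(x_k)$ have conditional means $\Delta(x_k,u_k)\ge0$. The martingale strong law then gives $\liminf_TS_T/T\ge J_s$, and part 1 completes the proof.
\end{IEEEproof}

\section{Conclusion}
Under A1--A5, the absence of an estimation cost found in \cite{Fu} carries over to a nonlinear system exactly when nearly optimal state feedback can make the inverse system contract. When it can, a learner without a model reaches the full-information optimum. When it cannot, every output-feedback controller pays a positive cost per step, even with the model. The condition involves all nearly optimal policies, and Example 1 shows that it cannot be decided from the optimal loop alone.

Our results require a bounded state and a bounded cost, so they complement the LQG theory and do not contain it. Algorithm~\ref{alg:2} shows what can be learned, but we prove no convergence rate for it, and its search is not practical. Efficient learners for parametric families remain to be found.

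\section*{Appendix A: Proof of Lemma~\ref{lem:yomdin}}
\begin{IEEEproof}
Choose an integer $m\ge2$ with $(\log L)/m\le\varepsilon/2$. Let $q$ be a positive integer, to be fixed below. Choose $\rho\le1$ so small that every composition $G$ of $q$ maps $F(\cdot,u,y)$ satisfies $\rho\|D^sG\|\le1$ for $2\le s\le m$. Call a curve $\gamma$ {\em short} on an interval $I$ if $|I|^s|\gamma^{(s)}|\le\rho$ on $I$ for $1\le s\le m$. A short curve has length at most $\rho$.

{\em Claim.} Let $\gamma$ be short on $I$, and let $B$ be a ball of radius $\rho$. Then $\{t\in I:G(\gamma(t))\in B\}$ is covered by at most $C_0L^{q/m}$ subintervals on which $G\circ\gamma$ is short, where $C_0$ depends only on $m$ and $d$.

In the proof of the claim, all implied constants depend only on $m$ and $d$. Rescale $I$ to $[0,1]$, and put $\zeta=(G\circ\gamma-c)/\rho$, where $c$ is the centre of $B$. The chain rule gives $|\zeta^{(m)}|=O(L^q)$. Cut the interval into $O(L^{q/m})$ equal pieces, so that $|\zeta^{(m)}|\le1$ after each piece is rescaled to $[0,1]$.

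On such a piece, write $\zeta=P+E$, where $P$ is the Taylor polynomial of degree $m-1$. Then $|E^{(s)}|\le1$ for $0\le s\le m$. The condition $|\zeta|\le1$ implies the polynomial inequality $|P|^2\le4$, whose solution set consists of at most $2m$ intervals. Rescale each of these to $[0,1]$. There $P$ has degree less than $m$ and is bounded by $2$, so its derivatives are $O(1)$ by equivalence of norms. The derivatives of $E$ remain at most $1$. Cutting into $O(1)$ further equal pieces makes $G\circ\gamma$ short. This proves the claim.

Now fix $q$ with $(\log C_0)/q\le\varepsilon/2$, which also fixes $\rho$. Let $\gamma$ be a unit-speed segment crossing $X$ parallel to the $i$-th axis. It splits into $\lceil2/\rho\rceil$ short curves. Apply the claim $j=\lfloor(n-1)/q\rfloor$ times, with the balls $B_q,\ldots,B_{jq}$. The set $\gamma^{-1}(Z)$ is then covered by at most $\lceil2/\rho\rceil e^{\varepsilon n}$ intervals on which $G_{jq}\circ\gamma$ is short. At most $q$ maps remain, so
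\begin{align*}
\int_{\gamma^{-1}(Z)}|\partial_iG_n(\gamma(t))|\,dt\le\rho\lceil2/\rho\rceil L^qe^{\varepsilon n}.
\end{align*}
Integrating over the other coordinates and summing over $i$ proves the lemma.
\end{IEEEproof}

\section*{Appendix B: Proof of Theorem~\ref{thm:explicit}}
\begin{IEEEproof}
By Theorem~\ref{thm:sep}, we need only decide whether $J_c=J_s$. The unique minimiser $\kappa$ is continuous. Extend the state to $z=(x,v)$, where $v$ is a unit vector updated by $v\mapsto DF\,v/|DF\,v|$. Let $Q_u$ be the transition operator of $z$ under the input $u$, and let $Q$ be the operator under $\kappa$. If $g$ is continuous, then $Q_ug(z)$ is continuous in $(z,u)$. Every $Q$-invariant law has $x$-marginal $\mu_\kappa$.

We use a standard fact. For continuous $g$, every limit point of $n^{-1}\sum_{k<n}Q^kg(z_n)$, for any sequence $z_n$, is the integral of $g$ under some $Q$-invariant law. It follows by taking weak limits of the averaged laws.

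{\em Part 1.} Let $\pi_N$ be $N$ steps of $\kappa$. By (\ref{eq:bell}), $J(\pi_N)\to J_s$. For fixed $n$ and $\eta>0$, the function $\varphi(x)=\E_x[\log(\eta+\|\Phi_n\|)]$ is continuous. Split $\Phi_N$ into blocks of length $n$, and average over the $n$ possible offsets. This gives
\begin{align*}
\Gamma(\pi_N)\le2n\log L+\sup_x\frac1n\sum_{k\le N-n}Q^k\varphi(x).
\end{align*}
Hence $\limsup_N\Gamma(\pi_N)/N\le n^{-1}\int\varphi\,d\mu_\kappa$. Letting $\eta\downarrow0$ and then $n\to\infty$, the right side tends to $\lambda_1\le0$. Lemma~\ref{lem:share} gives $J_c=J_s$.

{\em A lower bound.} Let $\psi(z,u)$ be either of
\begin{align}
\frac1d\int\log|\det DF|\,p\,d\nu,\qquad\int\log|DF\,v|\,p\,d\nu.\label{eq:psi}
\end{align}
Both are continuous, since regularity gives uniform integrability. Under every policy, both satisfy
\begin{align}
\sum_{k<n}\E[\psi(z_k,u_k)]\le\E[\log\|\Phi_n\|].\label{eq:psisum}
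\end{align}
Write $\psi_\kappa(z)=\psi(z,\kappa(x))$. We claim that $J_c>J_s$ if there is $a>0$ such that $\psi_\kappa$ has integral at least $3a$ under every $Q$-invariant law.

Choose $n$ with $n^{-1}\sum_{j<n}Q^j\psi_\kappa\ge2a$ everywhere, and set $g=n^{-1}\sum_{j<n}\sum_{k<j}Q^k\psi_\kappa$. Then $\psi_\kappa+Qg-g\ge2a$. The function $\Delta$ vanishes only on the graph of $\kappa$, so compactness gives $K>0$ with
\begin{align*}
\psi(z,u)+Q_ug(z)-g(z)\ge a-K\Delta(x,u)
\end{align*}
for all $(z,u)$. Sum this over $j$ repetitions of a contracting policy $\pi$ of length $N$. By (\ref{eq:bell}) and (\ref{eq:psisum}),
\begin{align*}
0\ge jN\big(a-K(J(\pi)-J_s)\big)-2\|g\|_\infty-2K\|h\|_\infty .
\end{align*}
Letting $j\to\infty$ gives $J(\pi)\ge J_s+a/K$, which proves the claim.

{\em Part 2.} For the first function in (\ref{eq:psi}), every invariant integral equals $(\lambda_1+\ldots+\lambda_d)/d$. The claim applies.

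{\em Part 3.} By part 1 and the claim, it suffices to show that every invariant integral of the second function in (\ref{eq:psi}) is at least $\lambda_1$. Suppose not. Then some ergodic invariant law has a smaller integral. Let $V(x)$ be the subspace of vectors $v$ for which
\begin{align*}
\limsup_n\frac1n\log|\Phi_nv|<\lambda_1
\end{align*}
almost surely in the optimal loop started at $x$. By the ergodic theorem, $V(x)\ne\{0\}$ for $\mu_\kappa$-almost every $x$. Since $n^{-1}\log\|\Phi_n\|\to\lambda_1$, also $V(x)\ne\mathbb{R}^d$ for almost every $x$. The Markov property gives $\Phi_1V(x_0)\subset V(x_1)$ almost surely. This contradicts irreducibility.

{\em Part 4.} Necessity is part 2. Suppose $|\det A|\le1$. Take a singular value decomposition $A^n=O_1\Sigma O_2^T$. Put $R=O_2PO_1^T$, where $P$ is a cyclic permutation matrix with signs chosen so that $\det R=1$. Under $(P\Sigma)^d$, each coordinate vector collects every singular value once. Therefore
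\begin{align*}
(RA^n)^d=O_2(P\Sigma)^dO_2^T=\pm|\det A|^nI .
\end{align*}
Let $\pi$ consist of $d$ rounds, each with $n-1$ steps of $\kappa$ followed by one step of $\kappa_R$. Then $\Gamma(\pi)\le0$, and $J(\pi)\le J_s+O(1/n)$ by (\ref{eq:bell}). Lemma~\ref{lem:share} gives $J_c=J_s$.
\end{IEEEproof}

\begin{thebibliography}{18}
\bibitem{Fu} M. Fu, ``Reinforcement learning approach to estimation in linear systems,'' arXiv preprint, May 2022.
\bibitem{KS} H. Kwakernaak and R. Sivan, ``The maximally achievable accuracy of linear optimal regulators and linear optimal filters,'' {\em IEEE Trans. Automat. Control}, 17(1):79--86, 1972.
\bibitem{DS} J. C. Doyle and G. Stein, ``Robustness with observers,'' {\em IEEE Trans. Automat. Control}, 24(4):607--611, 1979.
\bibitem{AK} A. N. Atassi and H. K. Khalil, ``A separation principle for the stabilization of a class of nonlinear systems,'' {\em IEEE Trans. Automat. Control}, 44(9):1672--1687, 1999.
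\bibitem{BGKW} F. Blasques, P. Gorgi, S. J. Koopman and O. Wintenberger, ``Feasible invertibility conditions for maximum likelihood estimation for observation-driven models,'' arXiv:1610.02863.
\bibitem{CT} K.-S. Chan and H. Tong, ``A note on the invertibility of nonlinear ARMA models,'' {\em J. Statist. Plann. Inference}, 140(12):3709--3714, 2010.
\bibitem{Sorokin} A. Sorokin, ``Non-invertibility criteria in some heteroscedastic models,'' arXiv:1104.3318.
\bibitem{EKM} E. Even-Dar, S. M. Kakade and Y. Mansour, ``Reinforcement learning in POMDPs without resets,'' {\em Proc. IJCAI}, 2005.
\bibitem{Kara} A. D. Kara and S. Y\"uksel, ``Near optimality of finite memory feedback policies in partially observed Markov decision processes,'' {\em J. Mach. Learn. Res.}, 23, 2022.
\bibitem{HL} O. Hern\'andez-Lerma, Adaptive Markov Control Processes, Springer, 1989.
\bibitem{KY} C. Kawan and S. Y\"uksel, ``On optimal coding of non-linear dynamical systems,'' arXiv:1711.06600.
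\bibitem{Yomdin} Y. Yomdin, ``Volume growth and entropy,'' {\em Israel J. Math.}, 57:285--300, 1987.
\bibitem{Burguet} D. Burguet, ``Entropy of physical measures for $C^\infty$ dynamical systems,'' {\em Comm. Math. Phys.}, 375:1201--1222, 2020.
\bibitem{FK} H. Furstenberg and Y. Kifer, ``Random matrix products and measures on projective spaces,'' {\em Israel J. Math.}, 46:12--32, 1983.
\bibitem{Bochi} J. Bochi, ``Genericity of zero Lyapunov exponents,'' {\em Ergodic Theory Dynam. Systems}, 22:1667--1696, 2002.
\bibitem{Meerkov} S. M. Meerkov, ``Principle of vibrational control: Theory and applications,'' {\em IEEE Trans. Automat. Control}, 25(4):755--762, 1980.
\bibitem{Martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' {\em Systems Control Lett.}, 6:87--91, 1985.
\bibitem{FB} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' {\em IEEE Trans. Automat. Control}, 31(12):1097--1103, 1986.
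\end{thebibliography}
\end{document}
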